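\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\kQ}{\kappa_{\mathsf Q}}
\newcommand{\kH}{\kappa_{\mathsf H}}
\newcommand{\kf}{\kappa_{\mathrm{fcd}}}
\newcommand{\gi}{\gamma_{\mathrm{inc}}}
\newcommand{\gd}{\gamma_{\mathrm{dec}}}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\Te}{T_\epsilon}
\newcommand{\We}{W_\epsilon}
\newcommand{\Ot}{\widetilde{\mathcal O}}

\begin{document}

\title{Almost sure complexity of adaptive-sampling trust-region methods in random subspaces: a short proof through one recursion}
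\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shashaani, Cartis and Dzahini proved that the trust-region method ASTRO-DF, run in random subspaces of growing dimension with fully reused common random numbers, converges almost surely and reaches an $\epsilon$-stationary point within $\Ot(d\epsilon^{-2})$ iterations and $\Ot(d^2\epsilon^{-4})$ oracle calls. We give a short, self-contained proof. The fourth power of the truncated gradient norm, divided by the squared radius, contracts in mean up to a summable error. Convergence and both complexity bounds follow by summing this recursion. The proof needs no Borel--Cantelli argument, no burn-in index, no lower bound on the radius and no counting of iterations by type. It also dispenses with the fourth-moment assumption on the noise, gives integrable constants valid for all $\epsilon\le1$, and keeps the exponents $2$ and $4$ at a fixed subspace dimension.
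\end{abstract}

\section{Introduction}

The problem studied here is
\[
\min_{x\in\R^d} f(x):=\E[F(x,\xi)],
\]
where $f$ is smooth and bounded below and only samples of $F$ can be observed. The method is the adaptive-sampling trust-region algorithm of the two papers~\cite{partI,partII}, which we call Part~I and Part~II. At the iterate $X_k$ it works in a random subspace of dimension $p_k$, with radius $\Delta_k$, and evaluates $2p_k+2$ points on the same $N_k$ replications. Its costs are
\[
\Te:=\inf\{k:\|\nabla f(X_k)\|\le\epsilon\},\qquad \We:=\sum_{k<\Te}(2p_k+2)N_k .
\]
The main result of Part~II (Theorems~6.5, 7.2 and~7.4 there) is that, almost surely, $\nabla f(X_k)\to0$ and, for all sufficiently small $\epsilon$,
\begin{equation}\label{eq:target}
\Te\le R\,\kappa_a^{-2}(p_{\Te})\,\epsilon^{-2},\qquad
\We\le R_W\,(2p_{\Te}+2)\,\lambda_{\Te}\,\kappa_a^{-4}(p_{\Te})\,\epsilon^{-4}.
\end{equation}
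Here $R$ and $R_W$ are finite random variables, $\lambda_k$ is a polylogarithmic sampling factor and $\kappa_a(p)>0$ is deterministic. For sketches with orthonormal columns and $p_k=\mathcal O(\log k)$, the bounds read $\Ot(d\epsilon^{-2})$ and $\Ot(d^2\epsilon^{-4})$.

\paragraph{Taking the tolerance out of the argument.}
The existing proofs fix $\epsilon$ and control how far $\Delta_k$ falls below a multiple of $\epsilon$ before time $\Te$. We compare $\Delta_k$ with the current gradient instead. Let $U_k$ be the gradient norm, truncated and rescaled, and put
\[
V_k:=U_k^4/\Delta_k^2 .
\]
If $\Delta_k<U_k$, the iteration probably succeeds. The radius then grows while the gradient barely changes, so $V_k$ contracts. If $\Delta_k\ge U_k$, then $V_{k+1}=\mathcal O(\Delta_k^2)$ whatever happens. The squared radii are summable, and therefore so are the $V_k$. This settles all three claims. The inequality $2U_k^2\le\Delta_k^2+V_k$ gives convergence and the iteration bound. And $V_k$ is essentially $U_k^4$ times the cost of iteration $k$, which gives the sample bound.

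\subsection{Related work}

ASTRO-DF was introduced in~\cite{astro}, and its complexity with common random numbers was studied in~\cite{ha}. Expected iteration bounds for stochastic trust-region methods were obtained by renewal--reward arguments in~\cite{blanchet} and, in subspaces, in~\cite{stars}. The observation that reuse of samples can be handled by an error bound uniform over the trust region is due to Part~I.

The closest precursor of our recursion is Lemma~2.2 of Part~I. For each dyadic tolerance $\epsilon$, it proves a contraction, up to an additive constant, for a stopped power of $\max\{1,\kappa_a\epsilon/\Delta_k\}$. That lemma is then combined with a separate iteration bound, proved by counting. Our change is to replace $\epsilon$ by the current gradient norm and to choose the powers so that the additive term is summable. A gradient term also appears in the line-search potential of~\cite{paquette}, and refinements from $\mathcal O(\epsilon^{-2})$ to $o(\epsilon^{-2})$ are known for deterministic methods~\cite{gst}.

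The supporting steps adapt known ideas. Lemma~\ref{lem:size} is the Wald-identity argument of sequential estimation~\cite{chow,ghosh}. Lemma~\ref{lem:halving} is Kolmogorov's chaining bound in its $L^q$ form (see~\cite{pisier}), written as an induction. Lemma~\ref{lem:model} is the usual trust-region calculation. Lemma~\ref{lem:radii} uses the potential of~\cite{storm}, with a condition on the error of the estimated reduction in the spirit of~\cite{rvz}. All four are proved below.

\subsection{Contributions}

\emph{One argument for three theorems.} Lemma~\ref{lem:recursion} yields convergence (Theorem~\ref{thm:conv}) and both bounds in~\eqref{eq:target} (Theorem~\ref{thm:complexity}). It asks only that the normalized estimation error tend to zero in conditional mean. The outside results used are Wald's identity and Doob's inequality.

\emph{Weaker hypotheses and stronger conclusions.} The fourth moment of $F$ is not needed, and the misalignment probabilities need not be summable. The bounds hold for all $\epsilon\le1$ with integrable constants, and asymptotically with $o$ in place of $\mathcal O$. The same theorems cover a fixed subspace dimension (Section~\ref{sec:fixed}). For orthonormal sketches, the means of the constants are bounded independently of $d$ (Section~\ref{sec:dim}).

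\subsection{Relation to Part~II}

Table~\ref{tab:compare} shows what replaces each step of the original proof. No result of either part is used in our proofs.

\begin{table}[h]\centering\small
\caption{The two proofs, step by step.}\label{tab:compare}
\begin{tabular}{lp{6.6cm}p{5.2cm}}
\toprule
 & Part~II & this paper\\
\midrule
estimation error & stopped Bernstein inequality; nets with level-dependent thresholds, from Part~I; Borel--Cantelli & one moment bound and one halving inequality\\
convergence & eventual alignment; radius lower bound; separate arguments for $\liminf$ and $\lim$ & $\sum_k\E V_k<\infty$\\
iterations & radius lower bound after a random index & the same sum\\
samples & strong law; fourth-moment deviation bound; conditional Borel--Cantelli & the same sum and Wald's identity\\
fixed dimension & Chernoff bounds over windows; excursion depths & no further argument\\
\bottomrule
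\end{tabular}
\end{table}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|Z\|_q:=(\E|Z|^q)^{1/q}$, and $\wedge,\vee$ for minimum and maximum. The $\sigma$-field $\mathcal F_{k-1}$ records the run before iteration $k$, and so determines $X_k$ and $\Delta_k$. Conditioning on it is denoted by $\E_k$ and $\Prob_k$. The phrase ``for large $k$'' always means beyond a \emph{deterministic} index.

\section{The algorithm}

The parameters are $X_0=x_0\in\R^d$, $0<\Delta_0<\Dm$, $0<\gd<1<\gi$, $\eta\in(0,1)$, $\mu,\sigma_0,\kappa_s>0$ and $\kH\ge1$, together with deterministic dimensions $1\le p_0\le p_1\le\dots\le d$ and
\[
\lambda_k=\underline\lambda\,(\log(k+2))^{1+\epsilon_\lambda},\qquad\underline\lambda>0,\quad\epsilon_\lambda\in(0,1).
\]
Iteration $k$ of Algorithm~1 in Part~II consists of the following steps.

\begin{enumerate}
\item \emph{Sketch.} Draw $\Q_k\in\R^{d\times p_k}$ independently of the past. The design consists of $X_k$ and the $2p_k$ points $X_k\pm\Delta_k\Q_ke_i$, where $e_i$ are the coordinate vectors of $\R^{p_k}$.

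\item \emph{Sample.} Let $\xi_{k,1},\xi_{k,2},\dots$ be i.i.d.\ copies of $\xi$, independent of $(\mathcal F_{k-1},\Q_k)$. Let $\hat\sigma_k^2(n)$ be the largest, over design points $x$, of the empirical variances (with divisor $n$) of $F(x,\xi_{k,1}),\dots,F(x,\xi_{k,n})$. Set
\begin{equation}\label{eq:rule}
N_k:=\min\bigl\{n\ge1:\ n\ge\Lambda_k\bigl(\sigma_0^2\vee\hat\sigma_k^2(n)\bigr)\bigr\},\qquad\Lambda_k:=\frac{\lambda_k}{\kappa_s^2\Delta_k^2}.
\end{equation}
The estimated change of the objective along $s\in\R^{p_k}$ is
\[
\varphi_k(s):=\frac1{N_k}\sum_{j\le N_k}\bigl(F(X_k+\Q_ks,\xi_{k,j})-F(X_k,\xi_{k,j})\bigr).
\]

\item \emph{Model and step.} The vector $G_k$ has entries $(\varphi_k(\Delta_ke_i)-\varphi_k(-\Delta_ke_i))/(2\Delta_k)$. The diagonal matrix $\Hs_k$ has entries $(\varphi_k(\Delta_ke_i)+\varphi_k(-\Delta_ke_i))/\Delta_k^2$, clipped to $[-\kH,\kH]$. Choose a step $S_k$ with $\|S_k\|\le\Delta_k$. Its predicted reduction is $P_k:=-G_k^\top S_k-\frac12S_k^\top\Hs_kS_k$.

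\item \emph{Update.} The iteration succeeds if $-\varphi_k(S_k)\ge\eta P_k$ and $\mu\|G_k\|\ge\Delta_k$. In that case $X_{k+1}=X_k+\Q_kS_k$ and $\Delta_{k+1}=\gi\Delta_k\wedge\Dm$. Otherwise $X_{k+1}=X_k$ and $\Delta_{k+1}=\gd\Delta_k$.
\end{enumerate}

The step depends on the replications that are used to test it. We therefore measure the error over the whole trust region:
\[
\zeta_k:=\Delta_k^{-2}\sup_{\|s\|\le\Delta_k}\bigl|\varphi_k(s)-\bigl(f(X_k+\Q_ks)-f(X_k)\bigr)\bigr| .
\]

\section{Assumptions}

The four assumptions below are in force throughout. The oracle and the choice of step are taken to be measurable.

\begin{assumption}[objective]\label{as:f}
$f\ge f^*>-\infty$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[sketches]\label{as:sketch}
There are $\kQ,\alpha>0$ and a deterministic sequence $(\beta_k)$ such that $\|\Q_k\|\le\kQ$ and
$\Prob_k\bigl(\|\Q_k^\top\nabla f(X_k)\|<\alpha\|\nabla f(X_k)\|\bigr)\le\beta_k$. The number $\bar\beta:=\limsup_k\beta_k$ satisfies
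\begin{equation}\label{eq:beta}
\bar\beta\,\gd^{-2}+(1-\bar\beta)\,\gi^{-2}<1 .
\end{equation}
\end{assumption}

\begin{assumption}[noise]\label{as:noise}
$F(\cdot,\xi)$ is almost surely continuous. The noise $E(x,\xi):=F(x,\xi)-f(x)$ satisfies $\E[E(x,\xi)^2]\le v$ for all $x$. For some $b>0$, all $\|x-y\|\le\kQ\Dm$ and all integers $\ell\ge2$,
\[
\E|E(x,\xi)-E(y,\xi)|^\ell\le\tfrac12\,\ell!\,\bigl(b\|x-y\|\bigr)^\ell .
\]
\end{assumption}

\begin{assumption}[Cauchy decrease]\label{as:cauchy}
For some $\kf\in(0,1]$ and all $k$, $P_k\ge\frac12\kf\|G_k\|\min\{\|G_k\|/\kH,\Delta_k\}$.
\end{assumption}

\begin{remark}[the hypotheses of Part~II imply these]\label{rem:hyp}
Take $b=b_D\vee\sigma_D$ and $\beta_k=1-\beta_{\Q,k}$ in Assumptions~1--6 of Part~II. Its main result also requires $\sum_k\beta_k<\infty$. Then $\bar\beta=0$, so~\eqref{eq:beta} holds for every choice of $\gi$ and $\gd$. Its Assumption~7, the fourth moment, is not used here.
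\end{remark}

\section{Sample size and estimation error}

In the proofs of Lemma~\ref{lem:size} and Proposition~\ref{prop:error} we condition on $(\mathcal F_{k-1},\Q_k)$. The design is then fixed and the replications are i.i.d. The resulting bounds do not involve $\Q_k$, so they also hold under $\E_k$.

\subsection{The mean sample size}

Wald's identity~\cite{durrett} states that $\E\sum_{j\le N}B_j=\E N\cdot\E B_1$ when $B_j$ is a fixed integrable function of the $j$th term of an i.i.d.\ sequence and $N$ is a bounded stopping time of that sequence.

\begin{lemma}[mean sample size]\label{lem:size}
With $c_N:=2\Dm^2/\lambda_0+(\sigma_0^2+2v+4b^2)/\kappa_s^2$, for every $k$,
\[
\E_kN_k\le c_N\lambda_k\bigl(\Delta_k^{-2}+\kQ^2p_k\bigr).
\]
In particular, every iteration terminates almost surely.
\end{lemma}

\begin{proof}
Let $B_j:=\sigma_0^2+\max_xE(x,\xi_{k,j})^2$, the maximum being over the design. Comparing each of the $2p_k$ outer points with $X_k$, Assumption~\ref{as:noise} gives
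\[
\E B_1\le\sigma_0^2+2v+4p_k(b\kQ\Delta_k)^2 .
\]
An empirical variance is at most the mean square about any other center, so $\sigma_0^2\vee\hat\sigma_k^2(n)\le n^{-1}\sum_{j\le n}B_j$. By~\eqref{eq:rule}, $n^2\le\Lambda_k\sum_{j\le n}B_j$ for $0\le n<N_k$. Thus $N:=N_k\wedge\ell$ satisfies $(N-1)^2\le\Lambda_k\sum_{j\le N}B_j$ for every integer $\ell\ge1$. Jensen's inequality and Wald's identity give $(\E N-1)^2\le\Lambda_k\,\E B_1\,\E N$, whence $\E N\le2+\Lambda_k\E B_1$. Let $\ell\to\infty$, and use $\Delta_k\le\Dm$ and $\lambda_k\ge\lambda_0$.
\end{proof}

\subsection{The error over the trust region}

The running means $\bar Z_n$ of an i.i.d.\ sequence in $L^q$, $q>1$, form a reverse martingale. Doob's inequality~\cite{durrett} therefore gives
\begin{equation}\label{eq:doob}
\Bigl\|\sup_{n'\ge n}|\bar Z_{n'}|\Bigr\|_q\le\frac q{q-1}\,\|\bar Z_n\|_q .
\end{equation}

\begin{lemma}[running means]\label{lem:means}
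Let $Z_1,Z_2,\dots$ be i.i.d.\ and centered, with $\E|Z_1|^\ell\le\ell!/2$ for all integers $\ell\ge2$. If $4\le q\le n/4$, then $\|\sup_{n'\ge n}|\bar Z_{n'}|\|_q\le2\sqrt{q/n}$.
\end{lemma}

\begin{proof}
Put $u:=\sqrt{q/n}\le\frac12$. Expanding the exponential gives $\E e^{\pm uZ_1}\le1+u^2\le e^{u^2}$. Since $|z|^q\le(q/e)^q(e^z+e^{-z})$, we get $\E|un\bar Z_n|^q\le2(q/e)^qe^{nu^2}=2q^q$. That is, $\|\bar Z_n\|_q\le2^{1/q}\sqrt{q/n}$. Apply~\eqref{eq:doob}, noting that $\frac43\cdot2^{1/4}<2$.
\end{proof}

\begin{lemma}[halving]\label{lem:halving}
Let $Y$ be an almost surely continuous random field on the closed unit ball of $\R^p$, with $Y(0)=0$, and let $q\ge4p$. If $\|Y(t)-Y(s)\|_q\le A\|t-s\|$ whenever $\|t-s\|\le1$, then $\|\sup_t|Y(t)|\|_q\le6A$.
\end{lemma}

\begin{proof}
By continuity and monotone convergence, it is enough to bound the maximum over a finite set $\mathcal T\ni0$. For $s\in\mathcal T$ and $0<r\le1$ put
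\[
M(s,r):=\max_{t\in\mathcal T,\ \|t-s\|\le r}|Y(t)-Y(s)|,\qquad h(r):=\max_{s\in\mathcal T}\|M(s,r)\|_q .
\]
Among the points of $\mathcal T$ within $r$ of $s$, take a maximal set $\mathcal C$ with mutual distances above $r/2$. Comparing volumes gives $|\mathcal C|\le5^p$, and maximality gives
\[
M(s,r)\le\max_{t\in\mathcal C}\bigl(|Y(t)-Y(s)|+M(t,r/2)\bigr).
\]
The $L^q$ norm of a maximum of $5^p$ variables is at most $5^{p/q}\le\frac32$ times the largest of their norms. Hence $h(r)\le\frac32(Ar+h(r/2))$, and the bound $h(r)\le6Ar$ passes from $r/2$ to $r$. It holds for small $r$, where $h$ vanishes, and so it holds at $r=1$.
\end{proof}

\begin{proposition}[the error vanishes in mean]\label{prop:error}
Let $c_\zeta:=12b\kQ\kappa_s/\sigma_0$. If $4p_k\le q\le\sigma_0^2\lambda_k/(2\kappa_s\Dm)^2$, then $(\E_k\zeta_k^q)^{1/q}\le c_\zeta\sqrt{q/\lambda_k}$. In particular, for large $k$,
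\begin{equation}\label{eq:error}
\E_k\zeta_k\le2c_\zeta\sqrt{p_k/\lambda_k},
\end{equation}
and the right side tends to zero.
\end{proposition}

\begin{proof}
On the unit ball of $\R^{p_k}$ define
\[
Y(t):=\frac1{N_k}\sum_{j\le N_k}\bigl(E(X_k+\Delta_k\Q_kt,\xi_{k,j})-E(X_k,\xi_{k,j})\bigr),
\]
so that $\sup_t|Y(t)|=\Delta_k^2\zeta_k$. By~\eqref{eq:rule}, $N_k\ge n:=\lceil\sigma_0^2\Lambda_k\rceil\ge4q$. For $0<\|t-s\|\le1$, Assumption~\ref{as:noise} shows that $(Y(t)-Y(s))/(b\kQ\Delta_k\|t-s\|)$ is the $N_k$th running mean of a sequence as in Lemma~\ref{lem:means}. So Lemma~\ref{lem:halving} applies with $A=2b\kQ\Delta_k\sqrt{q/n}$, and $6A\le c_\zeta\Delta_k^2\sqrt{q/\lambda_k}$. For~\eqref{eq:error}, take $q=4p_k$ and recall that $p_k\le d$ while $\lambda_k\to\infty$.
\end{proof}

\begin{remark}[tails]
Only~\eqref{eq:error} is used below. Taking instead $q=c\lambda_k$, with $c>0$ small depending on $\tau>0$, Markov's inequality gives $\Prob_k(\zeta_k>\tau)\le e^{-c\lambda_k}$ once $c\lambda_k\ge4p_k$. Up to constants, this is Theorem~4.7 of Part~II. A union bound then gives its tail estimate for the last inaccurate iteration.
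\end{remark}

\section{Model quality}

Fix any $\tau\in(0,1]$; the choice $\tau=1$ suffices for all our theorems. Set
\[
\theta:=\frac{\eta\kf}{2\mu}\Bigl(1\wedge\frac1{\mu\kH}\Bigr),\qquad a:=\tfrac12L\kQ^2+\tau,\qquad\kappa(p):=\frac1\mu+\frac{5a\sqrt p+\kH}{\kf(1-\eta)} .
\]

\begin{lemma}[one iteration]\label{lem:model}
\emph{(a)} If iteration $k$ succeeds, then $f(X_{k+1})-f(X_k)\le(\zeta_k-\theta)\Delta_k^2$.

\emph{(b)} If $\zeta_k\le\tau$ and $\|\Q_k^\top\nabla f(X_k)\|\ge\kappa(p_k)\Delta_k$, then iteration $k$ succeeds.
\end{lemma}

\begin{proof}
(a) The two acceptance tests and Assumption~\ref{as:cauchy} give $\varphi_k(S_k)\le-\eta P_k\le-\theta\Delta_k^2$. The true change differs from $\varphi_k(S_k)$ by at most $\zeta_k\Delta_k^2$.

(b) Let $g:=\Q_k^\top\nabla f(X_k)$. By Assumption~\ref{as:f} and $\zeta_k\le\tau$,
\[
|\varphi_k(s)-g^\top s|\le a\Delta_k^2\qquad\text{for all }\|s\|\le\Delta_k .
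\]
Taking $s=\pm\Delta_ke_i$ gives $\|G_k-g\|\le a\sqrt{p_k}\,\Delta_k$. Taking $s=S_k$ then gives
\[
\varphi_k(S_k)+P_k\le\bigl(a+a\sqrt{p_k}+\tfrac12\kH\bigr)\Delta_k^2\le\tfrac12\bigl(4a\sqrt{p_k}+\kH\bigr)\Delta_k^2 .
\]
On the other hand,
\[
\frac{\|G_k\|}{\Delta_k}\ge\kappa(p_k)-a\sqrt{p_k}\ge\frac1\mu+\frac{4a\sqrt{p_k}+\kH}{\kf(1-\eta)} .
\]
Thus $\mu\|G_k\|\ge\Delta_k$ and $\|G_k\|\ge\kH\Delta_k$. Assumption~\ref{as:cauchy} now gives $(1-\eta)P_k\ge\frac12(4a\sqrt{p_k}+\kH)\Delta_k^2\ge\varphi_k(S_k)+P_k$, that is, $-\varphi_k(S_k)\ge\eta P_k$.
\end{proof}

\section{Convergence}

By~\eqref{eq:beta} we can fix $\beta\in(\bar\beta,1)$ and $\delta>0$ with
\[
\rho:=\beta\,\gd^{-2}+(1-\beta)(1+\delta)^4\gi^{-2}<1 .
\]
Define
\begin{equation}\label{eq:UV}
m_k:=\max\Bigl\{\frac{\kappa(p_k)}\alpha,\ \frac{L\kQ}\delta,\ \frac{\gi}{\Dm},\ \kQ\sqrt{p_k}\Bigr\},\qquad
U_k:=\frac{\|\nabla f(X_k)\|\wedge1}{m_k},\qquad V_k:=\frac{U_k^4}{\Delta_k^2}.
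\end{equation}
The sequence $(m_k)$ is deterministic, nondecreasing and bounded. Since $\|X_k-x_0\|\le k\kQ\Dm$ and $\gd^k\Delta_0\le\Delta_k\le\Dm$, the variables $f(X_k)$, $\Delta_k$, $U_k$ and $V_k$ are bounded for each fixed $k$. We may therefore ignore finitely many terms when summing their expectations.

\begin{lemma}[radii]\label{lem:radii}
$\sum_k\E\Delta_k^2<\infty$.
\end{lemma}

\begin{proof}
Let $\nu:=\theta/(\gi^2-\gd^2)$, $c_0:=\nu(1-\gd^2)/2$ and $\Phi_k:=f(X_k)-f^*+\nu\Delta_k^2\ge0$. On a failure, $\Phi_{k+1}-\Phi_k=-2c_0\Delta_k^2$. On a success, Lemma~\ref{lem:model}(a) gives
\[
\Phi_{k+1}-\Phi_k\le\bigl(\zeta_k-\theta+\nu(\gi^2-1)\bigr)\Delta_k^2=(\zeta_k-2c_0)\Delta_k^2 .
\]
For large $k$ we have $\E_k\zeta_k\le c_0$ by~\eqref{eq:error}, so $c_0\E\Delta_k^2\le\E\Phi_k-\E\Phi_{k+1}$. Sum over $k$.
\end{proof}

\begin{lemma}[the recursion]\label{lem:recursion}
With $c_1:=(1+\delta)^4\gd^{-2}$, for large $k$,
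\[
\E_kV_{k+1}\le\rho V_k+c_1\Delta_k^2 .
\]
\end{lemma}

\begin{proof}
In one iteration the gradient changes by at most $L\kQ\Delta_k\le\delta m_k\Delta_k$. Hence $U_{k+1}\le U_k+\delta\Delta_k$, and $U_{k+1}\le U_k$ on a failure. We distinguish two $\mathcal F_{k-1}$-measurable cases.

If $U_k\le\Delta_k$, then $U_{k+1}\le(1+\delta)\Delta_k$ and $\Delta_{k+1}\ge\gd\Delta_k$, so $V_{k+1}\le c_1\Delta_k^2$.

If $U_k>\Delta_k$, then $U_{k+1}\le(1+\delta)U_k$ and $\gi\Delta_k<\gi/m_k\le\Dm$. Therefore
\[
V_{k+1}\le(1+\delta)^4\gi^{-2}V_k\ \text{ on a success},\qquad V_{k+1}\le\gd^{-2}V_k\ \text{ on a failure}.
\]
The first factor is the smaller, because $\rho<1<\gd^{-2}$. In this case we also have $\alpha\|\nabla f(X_k)\|>\kappa(p_k)\Delta_k$. By Lemma~\ref{lem:model}(b), a failure requires a misaligned sketch or $\zeta_k>\tau$. Its conditional probability is thus at most $\beta_k+\E_k\zeta_k/\tau$, which by~\eqref{eq:error} is at most $\beta$ for large $k$. Hence $\E_kV_{k+1}\le\rho V_k$.
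\end{proof}

\begin{theorem}[strong consistency]\label{thm:conv}
$\E\sum_k(U_k^2+V_k)<\infty$. In particular, $\sum_k\|\nabla f(X_k)\|^2<\infty$ and $\nabla f(X_k)\to0$ almost surely.
\end{theorem}

\begin{proof}
Let Lemma~\ref{lem:recursion} hold from $k_0$ on. Taking expectations, summing over a finite range and letting its upper end tend to infinity gives
\[
(1-\rho)\sum_{k\ge k_0}\E V_k\le\E V_{k_0}+c_1\sum_{k\ge k_0}\E\Delta_k^2 ,
\]
which is finite by Lemma~\ref{lem:radii}. The first claim follows because $2U_k^2\le\Delta_k^2+V_k$. The others follow because $(m_k)$ is bounded.
\end{proof}

\section{Complexity}

\begin{theorem}[iteration and sample complexity]\label{thm:complexity}
The random variables $R:=\sum_kU_k^2$ and $R_W:=\sum_kU_k^4N_k/\lambda_k$ are integrable. Almost surely, for all $\epsilon\in(0,1]$,
\begin{equation}\label{eq:main}
\Te\le R\,m_{\Te}^2\,\epsilon^{-2},\qquad\We\le R_W\,(2p_{\Te}+2)\,\lambda_{\Te}\,m_{\Te}^4\,\epsilon^{-4}.
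\end{equation}
Moreover, almost surely, as $\epsilon\downarrow0$,
\begin{equation}\label{eq:little}
\Te=o(\epsilon^{-2}),\qquad\We=o\bigl(\lambda_{\Te}\epsilon^{-4}\bigr)=o\bigl(\epsilon^{-4}(\log(1/\epsilon))^{1+\epsilon_\lambda}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:UV}, $\kQ^2p_kU_k^2\le1$. Lemma~\ref{lem:size} therefore gives
\[
\E_k\bigl[U_k^4N_k/\lambda_k\bigr]\le c_N(V_k+U_k^2).
\]
By Theorem~\ref{thm:conv}, both $R$ and $R_W$ are integrable and, almost surely, every $\Te$ is finite. For $k<\Te$ we have $\epsilon/m_{\Te}\le U_k$. Since $p_k$ and $\lambda_k$ are nondecreasing,
\[
\frac{\epsilon^2\,\Te}{m_{\Te}^2}\le\sum_k\Bigl(U_k\wedge\frac\epsilon{m_0}\Bigr)^2,\qquad
\frac{\epsilon^4\,\We}{(2p_{\Te}+2)\lambda_{\Te}m_{\Te}^4}\le\sum_k\Bigl(U_k\wedge\frac\epsilon{m_0}\Bigr)^4\frac{N_k}{\lambda_k}.
\]
The two series are at most $R$ and $R_W$, which proves~\eqref{eq:main}. By dominated convergence they tend to zero with $\epsilon$. As $(m_k)$ and $(p_k)$ are bounded, this proves~\eqref{eq:little}.
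\end{proof}

The factor $\kappa_a(p_k)$ in~\eqref{eq:target} takes finitely many positive values. Hence~\eqref{eq:little} implies~\eqref{eq:target} for all small $\epsilon$, with any positive constants in place of $R$ and $R_W$. In particular, along any sequence $\epsilon_\ell\downarrow0$ those bounds fail only finitely often. Together with Remark~\ref{rem:hyp} and Theorem~\ref{thm:conv}, this completes the proof of Theorems~6.5, 7.2 and~7.4 of Part~II.

\section{Fixed subspace dimension}\label{sec:fixed}

Nothing above requires $p_k$ to grow. Let $p_k=p$ and $\beta_k=\bar\beta>0$, and write $x:=2\log\gi$ and $y:=2\log(\gi/\gd)$. Theorem~8.3 of Part~II concerns the exponent
\[
\varrho=\frac{(1+\delta')\,y}{2\log(1/\rho_{\Q})},\qquad\text{where }\ \rho_{\Q}=\frac{e\bar\beta y}{x}<1\ \text{ and }\ \delta'>0 .
\]
It gives $\liminf_k\|\nabla f(X_k)\|=0$ when $\varrho\le\frac12$, and the complexity exponents $2/(1-2\varrho)$ and $4/(1-2\varrho)$ when $\varrho<\frac12$.

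\begin{corollary}[no loss in the exponents]
If $\varrho\le\frac12$, then~\eqref{eq:beta} holds. Consequently $\nabla f(X_k)\to0$, $\Te=o(\epsilon^{-2})$ and $\We=\Ot(\epsilon^{-4})$ almost surely.
\end{corollary}

\begin{proof}
The hypothesis forces $\rho_{\Q}<e^{-y}$. Hence $\bar\beta<x/(ye^y)\le(e^x-1)/(e^y-1)$, and the inequality between the outer terms is a rearrangement of~\eqref{eq:beta}.
\end{proof}

Part~I already obtains the exponents $2$ and $4$ at fixed $p$, for $\gi=\gd^{-1}=\gamma$. Its sample bound assumes an analogue of~\eqref{eq:beta} with powers $\gamma^{\pm2r}$ for some $r>1/(1-\epsilon_\lambda)$. Here $r=1$ is enough.

\section{Dimension dependence}\label{sec:dim}

Suppose that $\alpha\le\kQ\wedge1$ and that $\bar\beta$, the problem constants and the algorithm's scalar parameters are fixed. Then~\eqref{eq:UV} gives
\begin{equation}\label{eq:order}
m_k=\mathcal O\Bigl(\alpha^{-1}\bigl(\sqrt{p_k}\,(\kQ^2+\tau)+1\bigr)\Bigr).
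\end{equation}
This is the order of $\kappa_a^{-1}(p_k)$ found in Section~9 of Part~II, with $\tau$ as its error tolerance. So~\eqref{eq:main} has the same prefactors as~\eqref{eq:target} for every scaling of the sketch. Part~II does not track the dependence of the random constants on $d$. In the principal case we can bound that as well.

\begin{corollary}[orthonormal sketches]
Let $p_k=d\wedge\lceil\omega\log(k+2)\rceil$ for some $\omega>0$, and let $\Q_k$ consist of $p_k$ columns of a Haar-distributed orthogonal matrix. Then Assumption~\ref{as:sketch} holds and, almost surely, for all $\epsilon\in(0,1]$,
\[
\Te\le C R\,d\,p_{\Te}\,\epsilon^{-2},\qquad\We\le C R_W\,d^2p_{\Te}^3\lambda_{\Te}\,\epsilon^{-4}.
\]
The numbers $C$, $\E R$ and $\E R_W$ are bounded in terms of $L,b,v,f(x_0)-f^*,\omega$ and the algorithm's scalar parameters, independently of $d$. In particular, $\Te=\Ot(d\epsilon^{-2})$ and $\We=\Ot(d^2\epsilon^{-4})$.
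\end{corollary}

\begin{proof}
For a fixed unit vector $u$ and $p_k<d$, Lemma~2.2 of~\cite{dg} gives
\[
\Prob\bigl(\|\Q_k^\top u\|^2\le p_k/(2d)\bigr)\le\exp\bigl(\tfrac{p_k}2(\tfrac12-\log2)\bigr)\le e^{-p_k/16}.
\]
For $p_k=d$ this probability is zero. So Assumption~\ref{as:sketch} holds with $\kQ=1$, $\alpha=(2d)^{-1/2}$ and $\beta_k=(k+2)^{-\omega/16}$. With $\tau=1$, \eqref{eq:order} gives $m_k^2=\mathcal O(dp_k)$, and the two bounds follow from~\eqref{eq:main}. Since $\Te\le CRd^2\epsilon^{-2}$, both $p_{\Te}$ and $\lambda_{\Te}$ are polylogarithmic in $2+Rd/\epsilon$.

Lemmas~\ref{lem:radii} and~\ref{lem:recursion} use ``large $k$'' only to make $\beta_k$ and $p_k/\lambda_k$ small. Both tend to zero uniformly in $d$, so one index $k_0$ serves for every $d$. For $k\le k_0$,
\[
U_k\le\Dm,\qquad V_k\le\frac{\Dm^4}{\gd^{2k_0}\Delta_0^2},\qquad f(X_k)-f^*\le2\bigl(f(x_0)-f^*\bigr)+L(k_0\Dm)^2,
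\]
where the last bound uses $\|\nabla f(x_0)\|^2\le2L(f(x_0)-f^*)$. The constants $\nu,c_0,c_1,c_N$ and $\rho$ do not involve $d$. Hence neither do the bounds on $\E R$ and $\E R_W$ supplied by the proofs above.
\end{proof}

\section{Concluding remarks}

The recursion uses three properties of the method: the squared radii are summable in mean, steps are bounded by a multiple of the radius, and success is likely when the radius is small relative to the gradient. The exponent in $V_k$ is chosen to match the cost $\Delta_k^{-2}$ of an iteration. With that choice, consistency and both complexity bounds are read off from one convergent series, and the tolerance $\epsilon$ enters only in the last step.

\end{document}
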